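# Minimax confidence intervals for heterogeneous transfer learning with feature mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous transfer learning (HTL) fits a regression to a small target sample in which some features are never recorded, imputing them through a feature map learned from a large source sample. Chang, Russo and Paul (2024) bounded the Euclidean error of such a fit and left confidence intervals open. We determine how far their guarantee can be sharpened for a single coefficient in the Gaussian model with a linear feature map. The difficulty is that imputation makes the design singular even in the population.

For every feature map, we bound the length of any valid interval from below by the value of an explicit convex program, however large the source is. We attain this bound up to a factor $\log p$ under a restricted eigenvalue condition, and up to a constant under an incoherence condition. The optimal procedure adds a trigonometric correction to the debiased lasso, which by itself can lose a factor $\log p$.

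If $s$ coefficients differ between the domains and a missing feature is predicted by $m$ observed ones, a root-$n$ interval for its coefficient requires $s\lesssim\sqrt m$, and this threshold is attained. For some feature maps every coefficient, including those of the observed features, is as hard to estimate as the whole vector, up to logarithms.

## 1 Introduction

Transfer learning makes it possible to fit a large regression model from few observations. A model is trained on a related source population, and the target sample is used only to find the coefficients that have changed (Bastani, 2021; Li, Cai and Li, 2022). Often the target study also records fewer variables than the source. For this case Chang, Russo and Paul (2024), henceforth CRP, proposed to learn a map from the shared features to the missing ones, impute, and then estimate the sparse change by a lasso. They proved bounds for estimation and prediction, and listed inference among the remaining problems.

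Much is known about inference when no feature is missing. Debiasing the lasso gives intervals for single coefficients (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). With a known, well-conditioned design covariance, length $n^{-1/2}$ is attainable for essentially all sparsities $s\lesssim n/\log p$ (Cai and Guo, 2017; Javanmard and Montanari, 2018). Tian and Feng (2023) adapted debiasing to transfer learning, and Meng and Li (2026) studied limits of honest inference with shifted sources. Other forms of feature mismatch are treated by Zheng, Huang and Zhao (2026), Kwon and Ham (2026), and Zhao and Wang (2026).

The debiasing theory does not carry over to HTL. With a linear feature map $P$, the imputed design is $X[I,P]$. Its covariance has one zero eigenvalue for each missing feature, so there is no precision matrix to debias with. To our knowledge, the minimax length of an interval has not been determined for such designs.

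We show that it is governed by one quantity. Suppose that the matched features are isotropic, the feature map is the same in both domains, and at most $s$ coefficients change. Put

$$
\Lambda_j=\sup\Big\{v_j:\ \|[I,P]v\|\le 1,\ \ \sum_{i\ne j}|v_i|\sqrt{\log(e+s|v_i|)}\le s\Big\}.
$$

With $n$ target observations and noise level $\tau$, every valid interval for the $j$th coefficient has length at least of order $\tau\Lambda_j/\sqrt n$. This holds for every $P$ of bounded norm and all $s\lesssim n/\log p$. For incoherent maps we construct an interval of this length. The results also allow correlated matched features and a shift in the feature map.

For a missing feature that is predicted by $m$ matched features, the lower bound is at least of order

$$
\frac{\tau}{\sqrt n}\Big(1+\frac{s}{\sqrt{m\log(e+s/\sqrt m)}}\Big),
$$

and we give maps for which this is the exact rate. A sparse feature map is therefore an obstacle to inference, although it is easier to learn.

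Two lines of work are closest to ours. Donoho (1994) characterized inference for a linear functional over a convex class by a modulus of continuity, and Armstrong, Kolesár and Kwon (2020) developed this for regression. Our class is not convex, and the convex body in $\Lambda_j$ arises from mixtures of sparse vectors.

The second line concerns the location of $m$ Gaussian observations of which $s$ have shifted means. Kotekal and Gao (2024) found its minimax rate, building on Fourier methods such as those of Cai and Jin (2010). This is essentially our problem with one missing feature, equal weights and $n\gg m$, and their rate agrees with the last display. The one-feature model is also that of invalid instruments (Kang et al., 2016). We take the idea of a Fourier correction from the location problem, and moment matching from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). What is new is the characterization for general maps, with as many missing features as observed ones, and for $n\ll p$. In that regime the mixtures in the lower bound are not product measures, and we compare them by an interpolation argument.

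## 2 Inference for heterogeneous transfer learning

We use the linear feature map model of CRP. There are $p_1$ matched features and $p_2$ mismatched features, with $p=p_1+p_2$. The two domains follow

$$
\begin{aligned}
Y_s&=x_s'\omega_x+z_s'\omega_z+\epsilon_s, &\quad z_s&=P'x_s+\xi_s,\\
Y_t&=x_t'\beta_x+z_t'\beta_z+\epsilon_t, &\quad z_t&=P_t'x_t+\xi_t .
\end{aligned}\tag{1}
$$

We observe $n$ independent copies of $(x_t,Y_t)$. The variables $x_t\sim N(0,\Sigma)$, $\xi_t$ and $\epsilon_t$ are independent and centered Gaussian. The vectors $\beta,\omega\in\mathbb R^p$ may be dense, but $\delta=\beta-\omega$ has at most $s$ nonzero entries, where $1\le s\le p$.

We treat $\Sigma$ and $\tau^2=\operatorname{Var}(\xi_t'\beta_z+\epsilon_t)$ as known. We also treat $(\omega,P)$ as known, which corresponds to an unlimited source. This only strengthens the lower bound, and Proposition 3.1 covers a finite source. Define

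$$
A=\Sigma^{1/2}[I,P],\qquad \nu=\Sigma^{1/2}(P_t-P)\beta_z,\qquad x=\Sigma^{-1/2}x_t,\qquad y=Y_t-x'A\omega .
$$

Then the target data satisfy

$$
y=x'(A\delta+\nu)+\tau\varepsilon,\qquad (x,\varepsilon)\sim N(0,I_{p_1+1}).\tag{2}
$$

Let $\Pi$ be the class of laws (2) with $\|\delta\|_0\le s$ and $\|\nu\|\le D$. The case $D=0$ is that of a common feature map. Fix $\alpha\in(0,1/4]$ and define the minimax length

$$
\mathcal L_j=\inf_{\mathrm{CI}}\ \sup_{\Pi}\ \mathbb E|\mathrm{CI}|,
$$

where the infimum is over intervals that cover $\beta_j$ with probability at least $1-\alpha$ throughout $\Pi$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf e_j$ for the coordinate vectors, and

$$
\sigma=\tau/\sqrt n,\qquad R=1+D/\sigma .
$$

Constants $c,C$, and those implicit in $\asymp$, depend only on $\alpha$ and on the constant $\rho\ge1$ below.

**Assumption 2.1.** The norms $\|A\|$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are at most $\rho$. For a sufficiently large constant $C_0$, we have $p\ge C_0$ and $n\ge C_0s\log p$.

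**Remark 1. Why exact sparsity:** If $Av=0$, the contrasts $\pm hv/\|v\|_1$ give the same law. Over an $\ell_1$ ball of radius $h$, intervals for $\beta_j$ therefore do not shrink with $n$ whenever some such $v$ has $v_j\neq0$. This includes every missing feature.

### 2.1 Feature maps

The next two conditions are used only for upper bounds.

**Assumption 2.2 (restricted eigenvalue).** For all $v\in\mathbb R^p$, $\ \|v\|\le\rho\|Av\|+\|v\|_1/(10\sqrt s)$.

This is the restricted eigenvalue condition of CRP, made uniform over supports and with a somewhat wider cone.

**Assumption 2.3 (incoherence).** There is a matrix $M\in\mathbb R^{p\times p_1}$ with $\|M\|\le\rho$ such that every submatrix of $Q=I-MA$ with at most $2s$ rows and $2s$ columns has norm at most $\kappa:=\rho/\log^3p$.

With no missing features, $M=A^{-1}$ gives $Q=0$. If $\Sigma=I$ and $P'P=I$, as in the minimax construction of CRP, then $M=A'$ works when the $2s\times2s$ submatrices of $P$ have norm at most $\kappa$. Section 3.3 gives examples.

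Define

$$
\psi(x)=|x|\sqrt{\log(e+s|x|)},\qquad \mathcal K_j=\Big\{v\in\mathbb R^p:\sum_{i\ne j}\psi(v_i)\le s\Big\},
$$

$$
\Lambda_j=\sup\{v_j:\ v\in\mathcal K_j,\ \|Av\|\le R\}.\tag{3}
$$

The function $\psi$ is convex. By Lemma A.1, under Assumptions 2.1 and 2.2 the program has the dual form

$$
\Lambda_j=\min_{u\in\mathbb R^{p_1}}\Big\{R\|u\|+\sup_{v\in\mathcal K_j}(\mathbf e_j-A'u)'v\Big\}.\tag{4}
$$

### 2.2 Two-stage estimation of $\beta_j$

Let $u$ solve (4). The vector $b=\mathbf e_j-A'u$ is the part of the functional that linear debiasing leaves uncorrected. Let $d_i$ be the norm of the $i$th row of $M$, and set the frequencies

$$
t_i=\frac1\rho\max\Big(1,\frac{s|b_i|}{4\Lambda_j}\Big).
$$

Take $n$ even and split the target sample into halves of size $N=n/2$. In each step, $X$ and $\mathbf y$ denote the data (2) of the half in use.

**Step I. Pilot.** On the first half compute the HTL estimator

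$$
\bar\delta\in\arg\min_{v}\ N^{-1}\|\mathbf y-XAv\|^2+\lambda\|v\|_1,\qquad\lambda=C_1\sigma\sqrt{\log p},
$$

where $C_1$ is a large constant, fixed before $C_0$. Obtain $\hat\delta$ by keeping the $s$ entries of $\bar\delta$ that are largest in absolute value.

**Step II. Correction.** On the second half compute

$$
\hat\varepsilon=\mathbf y-XA\hat\delta,\qquad g=X'\hat\varepsilon/N,\qquad \hat\sigma=\|\hat\varepsilon\|/N,\qquad\tilde\delta=\hat\delta+Mg,
$$

and return

$$
\check\beta_j=\omega_j+\hat\delta_j+u'g+\sum_{i=1}^p b_i\Big\{(Mg)_i-\frac{\hat\sigma}{t_i}\,e^{t_i^2d_i^2/2}\sin\frac{t_i\tilde\delta_i}{\hat\sigma}\Big\}.\tag{5}
$$

The sine term estimates the bias of $\tilde\delta_i$ when $\delta_i=0$. When $\delta_i\ne0$, its mean is at most $\hat\sigma/t_i$ in absolute value, however large $\delta_i$ is. A higher frequency thus reduces the influence of the changed coefficients, at an exponential cost in variance.

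### 2.3 Baseline linear debiasing

Omitting the sum in (5) gives the usual one-step estimator

$$
\hat\beta_j^{\rm lin}(u)=\omega_j+\hat\delta_j+u'g ,
$$

which is defined for any direction $u$ and does not use $M$.

## 3 Theoretical properties

### 3.1 Interval length under a linear feature map

**Theorem 3.1 (Upper bounds).** Suppose Assumptions 2.1 and 2.2 hold, $D\le\rho\sigma\sqrt{s\log p}$, and $u$ solves (4). Under every law in $\Pi$:

1. $|\hat\beta_j^{\rm lin}(u)-\beta_j|\le C\sigma\Lambda_j\log p$ with probability at least $1-\alpha$.
2. If Assumption 2.3 also holds, then $|\check\beta_j-\beta_j|\le C\sigma\Lambda_j$ with probability at least $1-\alpha$.

In the second case, $\check\beta_j\pm C\sigma\Lambda_j$ is a valid interval. Given $M$, computing it takes one lasso and one further convex program. The source parameters may be replaced by estimates.

**Proposition 3.1 (Finite source).** Assume the conditions of Theorem 3.1(2), and $\|\beta_z\|\le\rho\tau$. Condition on source estimates satisfying

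$$
\|\hat\omega-\omega\|\le\sigma,\qquad\|\hat P-P\|\le\min(n^{-1/2},\log^{-3}p).
$$

The procedure run with $(\hat\omega,\hat P,D+C\sigma)$ in place of $(\omega,P,D)$, and with larger constants, gives an interval of coverage at least $1-\alpha$ and length at most $C\sigma\Lambda_j$.

For a well-conditioned Gaussian source of size $n_s$ with noise level $O(\tau)$, the least squares errors are of order $\tau\sqrt{p/n_s}$ and $\sqrt{p/n_s}$. Hence $n_s\gtrsim p(n+\log^6p)$ suffices.

### 3.2 Minimax optimality

Our main result requires only Assumption 2.1.

**Theorem 3.2 (Lower bound for every feature map).** Under Assumption 2.1, for every $j\le p$,

$$
\mathcal L_j\ge c\,\sigma\Lambda_j .
$$

If $\Lambda_j<\infty$, every estimator $T$ also satisfies $\sup_\Pi\mathbb P(|T-\beta_j|\ge c\sigma\Lambda_j)\ge2/5$.

**Corollary 3.1.** Under the conditions of Theorem 3.1(2),

$$
\mathcal L_j\asymp\frac{\tau}{\sqrt n}\,\Lambda_j\qquad\text{for every }j\le p .
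$$

**Remark 2. The hard instances:** The proof shows that $\beta_j=\omega_j$ cannot be reliably tested against $\beta_j=\omega_j+c\sigma\Lambda_j$. The bound therefore applies already to deciding whether one effect has changed between the domains.

A law (2) with $0<\|\beta_z\|<\tau$ arises from (1) by taking $\xi_t\sim N(0,I)$, $\operatorname{Var}(\epsilon_t)=\tau^2-\|\beta_z\|^2$ and $P_t=P+\Sigma^{-1/2}\nu\beta_z'/\|\beta_z\|^2$. Under the conditions of Theorem 3.1, the hard instances have $\|\delta\|\le\tau/4$. They are thus all of this form when, for example, $\|\omega_z\|=\tau/2$.

### 3.3 Sparse feature maps

Put $\Gamma(q)=q/\sqrt{\log(e+q)}$. We call $P$ an *averaging map* if its columns have disjoint supports of size $m$ and all nonzero entries equal $m^{-1/2}$.

**Corollary 3.2.** Suppose Assumption 2.1 holds.

1. For any $P$ whose $k$th column has at most $m$ nonzero entries,
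$$
\mathcal L_{p_1+k}\ge c\{D+\sigma+\sigma\Gamma(s/\sqrt m)\}.
$$

In the next two parts, let $\Sigma=I$, $D=0$ and $m\ge s\log^7p$, and let $\rho$ be a large absolute constant.

2. An averaging map satisfies Assumptions 2.2 and 2.3, and
$$
\mathcal L_j\asymp\sigma\quad(j\le p_1),\qquad\mathcal L_j\asymp\sigma\{1+\Gamma(s/\sqrt m)\}\quad(j>p_1).
$$
3. If $p_1=p_2$ is a multiple of $m$, there is an orthogonal map $P$ with at most $m$ nonzero entries per column that satisfies Assumptions 2.2 and 2.3 and has
$$
\mathcal L_j\asymp\sigma\{1+\Gamma(s/\sqrt m)\}\qquad\text{for all }j\le p .
$$

Root-$n$ inference for a missing feature thus requires $s\lesssim\sqrt m$. For the maps in parts 2 and 3 this condition is also sufficient, with no logarithmic factor. The two maps have the same nonzero singular values and the same bound on column sparsity. Yet the matched coefficients keep the parametric rate under one and lose it under the other.

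**Remark 3. Comparison with Euclidean error bounds:** The HTL pilot estimates the whole vector with error $C\sigma\sqrt{s\log p}$ (Lemma A.2). In part 3 with $m\asymp s\log^7p$, each single coefficient has minimax error at least $c\sigma\sqrt s/\log^4p$. For this map, the interval read off from the Euclidean bound can be shortened only by logarithmic factors. If $z_t$ were observed and the joint covariance were known and well conditioned, length $O(\sigma)$ would be possible.

The correction in (5) cannot be replaced by a better choice of $u$.

**Proposition 3.2 (Baseline).** In the setting of Corollary 3.2(2), let $s\ge2$ and $j>p_1$. For every $u\in\mathbb R^{p_1}$ there is a law in $\Pi$ under which, with probability at least $1/4$,

$$
|\hat\beta_j^{\rm lin}(u)-\beta_j|\ge\sigma(s-1)\sqrt{\log p/m}.
$$

When $s/\sqrt m$ is a positive power of $p$, this exceeds the optimal rate by a factor of order $\log p$. So the logarithm in Theorem 3.1(1) is a real loss of that estimator.

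## 4 Discussion

Missing features change the order of the coefficientwise error, even when the source is known exactly and the whole vector can be estimated at the usual sparse rate. The program (3) computes this loss from source quantities and the assumed size of the change between the domains.

Several questions remain. Under Assumption 2.2 alone, our bounds differ by a factor $\log p$, and we do not know whether the lower bound is then always attained. The upper bounds use Gaussian data, a known $\Sigma$, and a larger source than CRP need for estimation. We have not optimized the source size. The intervals depend on $s$ and on conservative constants, so adaptation and practical calibration are open. So is the case of nonlinear feature maps.

## References

Armstrong, T. B., Kolesár, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.

Bastani, H. (2021). Predicting with proxies: transfer learning in high dimension. *Management Science* 67.

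Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Chang, J. H., Russo, M. and Paul, S. (2024). Heterogeneous transfer learning for high-dimensional regression with feature mismatch. arXiv:2412.18081.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

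Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46.

Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *J. Amer. Statist. Assoc.* 111.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Kwon, O.-R. and Ham, D. (2026). Black-box knowledge transfer across distinct feature sets. arXiv:2608.12403.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. R. Stat. Soc. B* 84.

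Meng, X. and Li, Y. (2026). Fundamental limits of honest inference with heterogeneous transfer sources. arXiv:2611.14684.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11.

Szarek, S. J. (1978). On Kashin's almost Euclidean orthogonal decomposition of $\ell_1^n$. *Bull. Acad. Polon. Sci.* 26.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *J. Amer. Statist. Assoc.* 118.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

Zhao, H. and Wang, T. (2026). Augmented transfer regression learning for completely missing covariates. arXiv:2605.04469.

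Zheng, Z., Huang, R. and Zhao, J. (2026). Transfer learning with heterogeneous feature spaces in linear regression. arXiv:2609.08526.

# Appendix

## A Preliminary results

### A.1 The convex program

**Lemma A.1.** The function $\psi$ is convex, and $\Lambda_j\ge R/\rho$ under Assumption 2.1. If Assumption 2.2 also holds, then $\Lambda_j<\infty$ and (4) holds. For a minimizer $u$, put $b=\mathbf e_j-A'u$ and $\ell_i=s|b_i|/\Lambda_j$. Then

$$
\|u\|\le\frac{\Lambda_j}R,\qquad\|b\|\le\frac{2\rho\Lambda_j}R,\qquad\sum_{i:\ell_i>4}e^{\ell_i^2/4}\le s^2 .\tag{6}
$$

In particular, $\|b\|_\infty\le C\Lambda_j\sqrt{\log p}/s$ and $\max_it_i\le C\sqrt{\log p}$.

*Proof.* For $z\ge0$ and $L=\log(e+z)\ge1$,

$$
\frac{d^2}{dz^2}\,z\sqrt L=\frac1{2(e+z)\sqrt L}+\frac e{2(e+z)^2\sqrt L}-\frac z{4(e+z)^2L^{3/2}}>0 .
$$

Since $\psi$ is even and increasing on $[0,\infty)$, it is convex. The vector $R\mathbf e_j/\rho$ is feasible in (3). Assumption 2.2 gives $A\mathbf e_j\ne0$, and the other coordinates are bounded on $\mathcal K_j$, so $\Lambda_j<\infty$.

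Both convex sets in (3) contain $0$ in their interior. The support function of their intersection is therefore the infimal convolution of their support functions, and the infimum is attained. The support function of $\{v:\|Av\|\le R\}$ at $a$ is $\min\{R\|u\|:A'u=a\}$. This proves (4). Both terms in (4) are nonnegative, which gives the bound on $\|u\|$. Then $\|b\|\le1+\rho\|u\|\le2\rho\Lambda_j/R$. Since $\mathcal K_j$ contains the line through $\mathbf e_j$, we have $b_j=0$.

Put $x_i=(e^{\ell_i^2/4}-e)/s$ if $\ell_i>4$, and $x_i=0$ otherwise. Then $\psi(x_i)=x_i\ell_i/2$. Suppose $F:=\sum_i\psi(x_i)>s$. By convexity, the vector with entries $v_i=(s/F)x_i\operatorname{sign}(b_i)$ belongs to $\mathcal K_j$. But $b'v=2\Lambda_j$, which contradicts (4). Hence $F\le s$, and

$$
\sum_{\ell_i>4}e^{\ell_i^2/4}\le\sum_{\ell_i>4}2(e^{\ell_i^2/4}-e)\le sF\le s^2.\qquad\square
$$

### A.2 The pilot and the score

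The next two lemmas assume the general conditions of Theorem 3.1. The first follows the standard lasso argument (Bickel, Ritov and Tsybakov, 2009).

**Lemma A.2.** The vector $r=\delta-\hat\delta$ is $2s$-sparse, and $\|r\|\le C\sigma\sqrt{s\log p}$ with probability at least $1-\alpha/4$.

*Proof.* Theorem 1 of Raskutti, Wainwright and Yu (2010), applied to the Gaussian matrix $XA$, states that with probability $1-Ce^{-cN}$,

$$
\|XAv\|/\sqrt N\ge\tfrac14\|Av\|-9\rho\sqrt{\log p/N}\,\|v\|_1\qquad\text{for all }v.
$$

Put $h=\bar\delta-\delta$ and $H=\|XAh\|/\sqrt N$. With Assumption 2.2 and $C_0$ large, we get

$$
\|h\|\le4\rho H+\|h\|_1/(8\sqrt s).\tag{7}
$$

This step remains valid if the constant $10$ in Assumption 2.2 is replaced by $9$.

Let $\boldsymbol\varepsilon$ be the vector of errors in (2). By Gaussian tail bounds, with probability $1-C/p$ we have $\|X\nu\|^2\le2ND^2$ and $2\tau\|A'X'\boldsymbol\varepsilon\|_\infty/N\le\lambda/2$. Comparing the lasso objective at $\bar\delta$ and at $\delta$ then gives

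$$
H^2\le\tfrac12H^2+4D^2+\tfrac\lambda2\|h\|_1+\lambda(2\sqrt s\|h\|-\|h\|_1).
$$

Substituting (7) yields $H^2/2+\lambda\|h\|_1/4\le8\rho\lambda\sqrt s\,H+4D^2$. Since $D\le C\lambda\sqrt s$, it follows that $H\le C\lambda\sqrt s$ and $\|h\|_1\le C\lambda s$. By (7), $\|h\|\le C\lambda\sqrt s$. Finally, $\hat\delta$ is a best $s$-sparse approximation of $\bar\delta$, so $\|r\|\le2\|h\|$. $\square$

**Lemma A.3.** Condition on a first half for which the bound of Lemma A.2 holds, and put $w=Ar+\nu$. With probability at least $1-\alpha/4$, the residual $\hat\varepsilon$ has the following two properties. First, $\sigma\le\hat\sigma\le3\sigma$. Second, the conditional law of $g$ given $\hat\varepsilon$ is within total variation $\alpha/4$ of $N(w,\hat\sigma^2I)$.

*Proof.* Put $V=\tau^2+\|w\|^2$, $q=\|w\|^2/V$ and $\chi=\|\hat\varepsilon\|^2/(NV)$. Then $q\le Cs\log p/n$ and $\hat\sigma^2=\chi V/N$. Since $\hat\varepsilon=Xw+\tau\boldsymbol\varepsilon$, Gaussian conditioning gives

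$$
g\mid\hat\varepsilon\ \sim\ N\big(\chi w,\ \hat\sigma^2(I-ww'/V)\big).
$$

The Kullback–Leibler divergence of this law from $N(w,\hat\sigma^2I)$ is

$$
\frac{qN(\chi-1)^2}{2\chi}-\frac{q+\log(1-q)}2 .
$$

As $\mathbb E\,N(\chi-1)^2=2$, with probability at least $1-\alpha/4$ we have $N(\chi-1)^2\le8/\alpha$, and hence $\chi\in[1/2,2]$. The divergence is then at most $Cq$. For large $C_0$ we also have $V\le2\tau^2$, which gives the first property. Pinsker's inequality gives the second. $\square$

We also use a standard variance inequality.

**Lemma A.4.** If $W$ is Gaussian with correlation matrix $\Omega$, then for square-integrable $f_i$,

$$
\operatorname{Var}\sum_if_i(W_i)\le\|\Omega\|\sum_i\operatorname{Var}f_i(W_i).
$$

*Proof.* Let $a_k$ be the vector of the $k$th normalized Hermite coefficients of the $f_i$. The left side is $\sum_{k\ge1}a_k'\Omega^{\circ k}a_k$, where $\circ$ is the entrywise product. By the Schur product theorem, $\Omega^{\circ k}\preceq\|\Omega\|\,I\circ\Omega^{\circ(k-1)}=\|\Omega\|I$. $\square$

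### A.3 Moment matching

The next lemma bounds the mass needed to disguise a small displacement of an atom.

**Lemma A.5.** For each $\vartheta>0$ there is $c_1\in(0,1]$ with the following property. Let $K\ge3$ be an integer, $B=c_1\sqrt K$ and $|v|\le B/2$. There are probability measures $\pi^0,\pi^1$ on $[-B,B]$ such that

$$
\min\big\{\pi^0(\{0\}),\ \pi^1(\{-v\})\big\}\ge1-|v|\sqrt K/c_1,
$$

and, for all $\eta\in[-B,B]$ and all integers $k\ge0$,

$$
\frac1{k!}\Big(\int(x-\eta)^k\,(\pi^1-\pi^0)(dx)\Big)^2\le v^2\vartheta^k\,\mathbf 1\{k>K\}.\tag{8}
$$

*Proof.* Let $f$ be a polynomial of degree at most $K$. Bernstein's inequality states that $|f'(x)|\le K(B^2-x^2)^{-1/2}\sup_{[-B,B]}|f|$ for $|x|<B$. Hence

$$
|f(-v)-f(0)|\le(2K|v|/B)\sup_{[-B,B]}|f| .
$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\zeta$ on $[-B,B]$, of total variation norm at most $2K|v|/B$, with $\int f\,d\zeta=f(-v)-f(0)$ for all such $f$. Taking $f=1$ shows that its positive and negative parts have the same mass $\gamma\le K|v|/B=|v|\sqrt K/c_1$. With $\iota_x$ the unit mass at $x$, set

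$$
\pi^0=\frac{\iota_0+\zeta^+}{1+\gamma},\qquad\pi^1=\frac{\iota_{-v}+\zeta^-}{1+\gamma}.
$$

The two atoms have mass at least $1-\gamma$, and $\pi^1-\pi^0$ annihilates polynomials of degree at most $K$.

For $k>K$, the integral in (8) has absolute value at most

$$
k|v|(2B)^{k-1}+(2K|v|/B)(2B)^k\le5k|v|(2B)^{k-1}.
$$

Using $k!\ge(k/e)^k$ and $K<k$, the left side of (8) is at most $25ek\,(4ec_1^2)^{k-1}v^2$. For small $c_1$ this is at most $\vartheta^kv^2$ for all $k\ge4$. $\square$

## B Proofs of main results

### B.1 Minimax optimality

*Proof of Theorem 3.2.* Apply Lemma A.5 with $\vartheta=1/(20e\rho^2)$, and put $c_2=c_1/100$. Take any $v^\star$ that is feasible in (3) with $v_j^\star>0$, and let $v=c_2v^\star$. By convexity,

$$
\|Av\|\le c_2R,\qquad\sum_{i\ne j}|v_i|\le\sum_{i\ne j}\psi(v_i)\le c_2s.\tag{9}
$$

**Construction.** Put

$$
K_i=\lceil3\log(e+s|v_i|)\rceil,\qquad B_i=c_1\sqrt{K_i},\qquad J=\{i\ne j:|v_i|\le B_i/2\}.
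$$

For $i\in J$, let $\pi_i^0,\pi_i^1$ be given by Lemma A.5 for $(K_i,v_i)$. For $i\notin J$, let both be the unit mass at $0$. Consider two priors:

- $H_0$: $\ \eta\sim\bigotimes_i\pi_i^0$, $\ \delta=\sigma\eta$, $\ \nu=0$.
- $H_1$: $\ \eta\sim\bigotimes_i\pi_i^1$, $\ \delta=\sigma(\eta+v)$, $\ \nu=-\sigma(1-1/R)Av$.

Under $H_0$ we have $\delta_j=0$, and under $H_1$ we have $\delta_j=\sigma v_j$. Under both, $\|\nu\|\le D$.

Under either prior, $\mathbb P(\delta_i\ne0)\le2\psi(v_i)/c_1$ for every $i\ne j$. For $i\in J$ this follows from Lemma A.5 and $K_i\le4\log(e+s|v_i|)$. For the other $i\neq j$, the right side exceeds $1$. By (9) and Markov's inequality,

$$
\mathbb P(\|\delta\|_0>s)\le\mathbb P\big(\#\{i\ne j:\delta_i\ne0\}\ge s\big)\le2c_2/c_1=0.02.\tag{10}
$$

**Removing the drift.** Under $H_1$ the regression vector is $A\delta+\nu=\sigma A\eta+\sigma Av/R$. For each $\eta$, deleting the second term changes the law of the sample by a Kullback–Leibler divergence of $\|Av\|^2/(2R^2)\le c_2^2/2$. The change in total variation is at most $c_2/2\le0.005$. It remains to compare the two mixtures with regression vector $\sigma A\eta$.

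**Interpolating between the priors.** Let $X$ be the full $n\times p_1$ design, and put $G=A'A$ and $\hat G=A'X'XA/n$. By the Bernstein inequality for subexponential variables, the event

$$
\max_{i,l}|\hat G_{il}-G_{il}|\le s^{-1/2}\tag{11}
$$

has probability at least $1-2p^2e^{-cn/s}\ge0.99$. Fix such an $X$, and let $\phi_\eta$ be the density of $N(\sigma XA\eta,\tau^2I_n)$. For $\theta\in[0,1]$ define

$$
\Delta_i=\pi_i^1-\pi_i^0,\qquad\pi^\theta=\bigotimes_i(\pi_i^0+\theta\Delta_i),\qquad F_\theta=\int\phi_\eta\,\pi^\theta(d\eta).
$$

Each factor of $\pi^\theta$ is a probability measure, so the product rule gives

$$
\frac{dF_\theta}{d\theta}=\int S_\eta\,\pi^\theta(d\eta),\qquad S_\eta=\sum_{i\in J}\int\phi_{\eta+(x-\eta_i)\mathbf e_i}\,\Delta_i(dx).
$$

We bound the whole sum $S_\eta$ at once, relative to $\phi_\eta$. Write $a_{ik}=\int(x-\eta_i)^k\Delta_i(dx)$. The Cauchy–Schwarz inequality and the identity $\int\phi_{\eta+h}\phi_{\eta+\tilde h}/\phi_\eta=\exp(h'\hat G\tilde h)$ give

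$$
\Big(\int|S_\eta|\Big)^2\le\int\frac{S_\eta^2}{\phi_\eta}=\sum_{k\ge4}\frac1{k!}\sum_{i,l\in J}\hat G_{il}^k\,a_{ik}a_{lk}.\tag{12}
$$

The expansion of the exponential is justified by the bounded supports. Terms with $k\le3$ vanish because $K_i\ge3$.

By (11), $|\hat G_{il}|^k\le2^k(|G_{il}|^k+s^{-k/2})$. The symmetric matrix $(|G_{il}|^k)$ has row sums at most $\|G\|^k\le\rho^{2k}$, so its norm is at most $\rho^{2k}$. By (8), the right side of (12) is therefore at most

$$
\sum_{k\ge4}(2\vartheta)^k\Big\{\rho^{2k}\sum_{i\in J}v_i^2\,\mathbf 1\{k>K_i\}+s^{-k/2}\Big(\sum_{i\in J}|v_i|\Big)^2\Big\}.
$$

If $k>K_i$, then $|v_i|\le e^k/s$. By (9), the first sum in the braces is thus at most $e^k$. The second term is at most $s^{2-k/2}\le1$. Hence

$$
\Big(\int|S_\eta|\Big)^2\le2\sum_{k\ge4}(2e\rho^2\vartheta)^k=2\sum_{k\ge4}10^{-k}<(0.02)^2 .
$$

Integrating over $\eta$ and $\theta$ shows that $F_0$ and $F_1$ are within total variation $0.01$.

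**Concluding bound.** Condition each prior on $\|\delta\|_0\le s$, so that it is supported on $\Pi$. By (10), this moves each mixture by at most $0.02$. Adding the drift, the failure of (11) and the interpolation bound, the resulting laws of the data are within total variation

$$
0.04+0.005+0.01+0.01<0.1 .
$$

Under the first mixture, a valid interval therefore contains both $\omega_j$ and $\omega_j+\sigma v_j$ with probability at least $1-2\alpha-0.1\ge0.4$. So $\mathcal L_j\ge0.4\,c_2\sigma v_j^\star$. Likewise, any estimator errs by at least $\sigma v_j/2$ with probability at least $0.45$ under one of the two mixtures. Letting $v_j^\star$ approach $\Lambda_j$ proves the theorem. $\square$

For Remark 2, assume the conditions of Theorem 3.1. Assumption 2.2 and (9) give $\|v\|\le C(R+\sqrt s)\le C\sqrt{s\log p}$. Also $B_i\le C\sqrt{\log p}$ for $i\in J$. Every $s$-sparse contrast used above thus has $\|\delta\|\le C\sigma\sqrt{s\log p}\le\tau/4$.

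### B.2 Upper bounds

*Proof of Theorem 3.1.* Condition on the first half and on $\hat\varepsilon$. By Lemmas A.2 and A.3, at a cost of $3\alpha/4$ in probability we may assume

$$
g\sim N(Ar+\nu,\hat\sigma^2I),\qquad\|r\|\le C\sigma\sqrt{s\log p},\qquad\sigma\le\hat\sigma\le3\sigma .
$$

By Chebyshev's inequality, it suffices to bound the bias and the standard deviation under this law.

**Linear estimator.** Since $A'u+b=\mathbf e_j$, the bias is $u'\nu-b'r$. By Lemma A.1 and $D\le\sigma R$,

$$
|u'\nu|\le\sigma\Lambda_j,\qquad|b'r|\le\|b\|_\infty\sqrt{2s}\,\|r\|\le C\sigma\Lambda_j\log p .
$$

The standard deviation is $\hat\sigma\|u\|\le3\sigma\Lambda_j$. This proves part 1.

**Bias of the corrected estimator.** Put $\mu=Qr$ and $f_i(x)=(\hat\sigma/t_i)\sin(t_ix/\hat\sigma)$. Then $\tilde\delta\sim N(\delta-\mu+M\nu,\hat\sigma^2MM')$. The Gaussian characteristic function shows that the sine term in (5) has mean $f_i(\mathbb E\tilde\delta_i)$. Since $\mathbb E\,Mg=r-\mu+M\nu$,

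$$
\mathbb E\check\beta_j-\beta_j=u'\nu+\sum_ib_i\big\{(M\nu)_i-\mu_i-f_i\big(\delta_i-\mu_i+(M\nu)_i\big)\big\}.
$$

Each $f_i$ is $1$-Lipschitz. Deleting $\nu$ from this expression therefore changes it by at most $(\|u\|+2\rho\|b\|)D\le C\sigma\Lambda_j$. It remains to bound $\sum_i|b_i|\,|\mu_i+f_i(\delta_i-\mu_i)|$.

Let $T$ consist of the support of $\delta$ and the indices of the $s$ largest values of $|\mu_i|$. Assumption 2.3 gives $\|\mu_T\|\le\kappa\|r\|$, and hence $|\mu_i|\le\kappa\|r\|/\sqrt s$ outside $T$. By construction, $|b_i|/t_i\le4\rho\Lambda_j/s$. The indices in $T$ thus contribute at most

$$
\|b\|_\infty\sqrt{2s}\,\kappa\|r\|+\hat\sigma\sum_{i\in T}|b_i|/t_i\le C\sigma\Lambda_j(\kappa\log p+1).
$$

Outside $T$ we have $\delta_i=0$ and $|\mu_i-f_i(\mu_i)|\le t_i^2|\mu_i|^3/(6\hat\sigma^2)$. As $\|\mu\|\le(1+\rho^2)\|r\|$, these indices contribute at most

$$
\|b\|_\infty\,\frac{\max_it_i^2}{\hat\sigma^2}\cdot\frac{\kappa\|r\|}{\sqrt s}\,\|\mu\|^2\le C\sigma\Lambda_j\,\kappa\log^3p .
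$$

Since $\kappa\log^3p=\rho$, the bias is at most $C\sigma\Lambda_j$.

**Variance of the corrected estimator.** The part of (5) that is linear in $g$ has standard deviation $\hat\sigma\|u+M'b\|\le C\sigma\Lambda_j$.

For the sine part, note that $1/2\le1-\kappa\le(MA)_{ii}\le\rho d_i$ and $d_i\le\rho$. The correlation matrix of $\tilde\delta$ therefore has norm at most $4\rho^4$, and $t_id_i\le\max(1,\ell_i/4)$. By Lemma A.4 and (6), the variance of the sine part is at most

$$
4\rho^4\hat\sigma^2\sum_i\frac{b_i^2}{t_i^2}e^{t_i^2d_i^2}\le C\sigma^2\Big(\|b\|^2+\frac{\Lambda_j^2}{s^2}\sum_{\ell_i>4}e^{\ell_i^2/16}\Big)\le C\sigma^2\Lambda_j^2 .
$$

This proves part 2. Corollary 3.1 follows on combining it with Theorem 3.2. $\square$

*Proof of Proposition 3.1.* Put $\hat A=\Sigma^{1/2}[I,\hat P]$. Then $Y_t-x'\hat A\hat\omega=x'(\hat A\delta+\hat\nu)+\tau\varepsilon$, where

$$
\hat\nu=\nu+\Sigma^{1/2}(P-\hat P)\beta_z+\hat A(\omega-\hat\omega),\qquad\|\hat\nu\|\le D+C\sigma .
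$$

Since $\|\hat A-A\|\le C\min(n^{-1/2},\log^{-3}p)$, the three assumptions hold for $\hat A$ with a larger $\rho$ and with $9$ in place of $10$. Let $\hat\Lambda_j$ be the corresponding value of (3). The proof of Theorem 3.1 shows that the procedure estimates $\hat\omega_j+\delta_j$ within $C\sigma\hat\Lambda_j$. This number is within $\sigma\le C\sigma\hat\Lambda_j$ of $\beta_j$.

If $v$ is feasible for $\hat\Lambda_j$, the restricted eigenvalue condition gives $\|v\|\le C(R+\sqrt s)$. Thus $\|Av\|\le CR+\|\hat A-A\|\|v\|\le CR$. So $v/C$ is feasible for $\Lambda_j$, and $\hat\Lambda_j\le C\Lambda_j$. $\square$

### B.3 Sparse feature maps

*Proof of Corollary 3.2.* Put $q=s/\sqrt m$ and $x_0=\Gamma(q)/\sqrt m$. Then $sx_0=q\Gamma(q)$, so $\log(e+sx_0)\asymp\log(e+q)$ and $m\psi(x_0)\le Cs$. We first record two bounds.

Suppose $Av=0$, $v_j=1$, $\|v\|\le C$, and $v$ has at most $m$ other nonzero entries. Since $\psi$ increases and $\psi(x)/x^2$ decreases on $(0,\infty)$, we have $\psi(x)\le\psi(x_0)(1+x^2/x_0^2)$. Therefore

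$$
\sum_{i\ne j}\psi(\Gamma(q)v_i)\le m\psi(x_0)(1+\|v\|^2)\le Cs .
$$

By convexity, a constant multiple of $\Gamma(q)v$ is feasible. Together with $\Lambda_j\ge R/\rho$, this gives

$$
\Lambda_j\ge c\{R+\Gamma(q)\}.\tag{13}
$$

Next, let $v\in\mathcal K_j$, and let $T$ be a set of at most $2m$ indices other than $j$. Splitting according to whether $|v_i|\le x_0$ gives

$$
\|v_T\|_1\le2mx_0+\frac s{\sqrt{\log(e+sx_0)}}\le C\sqrt m\,\Gamma(q).\tag{14}
$$

**Part 1.** Apply (13) to the null vector $(-P\mathbf e_k,\mathbf e_k)$, and use Theorem 3.2.

**The map in part 3.** Let $U$ be a Haar-distributed orthogonal $m\times m$ matrix. Kashin's theorem (Kashin, 1977; Szarek, 1978) states that, for an absolute $c>0$ and with probability at least $3/4$,

$$
\|x\|_1+\|Ux\|_1\ge c\sqrt m\,\|x\|\qquad\text{for all }x\in\mathbb R^m.\tag{15}
$$

For fixed unit vectors $x,\tilde x$, we have $\mathbb P(|\tilde x'Ux|>t)\le2e^{-mt^2/2}$. Take a union bound over at most $m^{4s}$ pairs of supports and $9^{4s}$ pairs of points in $1/4$-nets. With probability at least $3/4$, all $2s\times2s$ submatrices of $U$ then have norm at most $C\sqrt{s\log m/m}$. Fix $U$ with both properties, and let $P$ be block diagonal with blocks $U$. Its submatrices obey the same bound.

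**The assumptions.** In parts 2 and 3, $P'P=I$. With $M=A'$,

$$
Q=-\begin{pmatrix}0&P\\P'&0\end{pmatrix}.
$$

A submatrix of an averaging map with $2s$ rows has norm at most $\sqrt{2s/m}$. Since $m\ge s\log^7p$, Assumption 2.3 holds for both maps. Now split any $v$ into blocks of $s$ entries in decreasing order of magnitude. The block norms sum to at most $\|v\|+\|v\|_1/\sqrt s$, so

$$
\|v\|^2=\|Av\|^2+v'Qv\le\|Av\|^2+\kappa\big(\|v\|+\|v\|_1/\sqrt s\big)^2 .
$$

As $\sqrt\kappa\le1/11$ for large $p$, Assumption 2.2 follows. By Corollary 3.1, it remains to evaluate $\Lambda_j$ with $R=1$.

**Part 2.** Let $v$ be feasible, and let $T$ be the support of $P\mathbf e_k$. Then

$$
v_{p_1+k}=(P\mathbf e_k)'Av-m^{-1/2}\sum_{i\in T}v_i .
$$

For $j=p_1+k$, (14) gives $v_j\le1+C\Gamma(q)$, which matches part 1. For $j\in T$, the same identity gives $|v_{p_1+k}|\le1+(s+|v_j|)/\sqrt m$. Since $v_j=(Av)_j-v_{p_1+k}/\sqrt m$ and $m\ge2s$, we get $|v_j|\le C$. If $j\le p_1$ belongs to no support, then $v_j=(Av)_j\le1$.

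**Part 3.** The null vectors $(-P\mathbf e_k,\mathbf e_k)$ and $(\mathbf e_k,-P'\mathbf e_k)$ give (13) for every $j$. Conversely, let $v$ be feasible. Let $v_x,v_z\in\mathbb R^m$ be its matched and mismatched parts in the block containing $j$. Then $\|v_x+Uv_z\|\le1$, so (15) and (14) give

$$
c\sqrt m\,\|v_z\|\le\|v_z\|_1+\|v_x\|_1+\sqrt m\le C\sqrt m\{1+\Gamma(q)\}+|v_j| .
$$

Also $|v_j|\le\|v_z\|+1$. Since $m$ is large, $|v_j|\le C\{1+\Gamma(q)\}$. $\square$

*Proof of Proposition 3.2.* Let $j=p_1+k$, let $T$ be the support of $P\mathbf e_k$, and put $a=\sigma\sqrt{\log p}$. For $S\subset T$ of size $s-1$, define

$$
\delta^S=a\Big(\mathbf 1_S-\frac{s-1}{\sqrt m}\,\mathbf e_j\Big),\qquad\text{so that}\qquad A\delta^S=a\Big(\mathbf 1_S-\frac{s-1}m\,\mathbf 1_T\Big).
$$

The average of $A\delta^S$ over $S$ is zero, so some $S$ has $u'A\delta^S\ge0$. Take $\delta=\delta^S$ for this $S$.

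We have $\|A'A\delta\|_\infty\le a$ and $\operatorname{Var}(y)\le2\tau^2$. By the subexponential Bernstein inequality, the first half satisfies $2\|A'X'\mathbf y\|_\infty/N\le C\sigma\sqrt{\log p}$ with probability at least $15/16$, where $C$ does not depend on $C_1$. For large $C_1$ this is less than $\lambda$, and then $\hat\delta=0$.

On that event $\hat\beta_j^{\rm lin}(u)-\omega_j=u'g$, and $r=\delta$ satisfies the bound of Lemma A.2. Under the Gaussian law of Lemma A.3, $u'g$ has nonnegative mean. Hence $\hat\beta_j^{\rm lin}(u)\ge\omega_j$ with probability at least $1/2-1/16-\alpha/2\ge1/4$. Since $\beta_j=\omega_j-a(s-1)/\sqrt m$, the result follows. $\square$
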